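# Tour-Time Bounds for Adaptive Control of Weakly Regular Finite Markov Chains with Unknown Mean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a weakly regular controlled Markov chain with $K$ states, $N$ actions and known transition probabilities. The losses are i.i.d. in time, lie in $[0,\sigma]$ and have unknown means. Nazin and Miller bounded the excess of the mean loss asymptotically at the rate $T^{-1/3}$. We give a strategy whose excess, at every horizon $T$, is at most $O(1)\sigma(\Gamma/\sqrt T+HL_T/T)$. Here $\Gamma\le\sqrt{KN}$ depends on the chain, $L_T$ is a product of logarithms, and $H$ is the least mean time needed to visit all states and return. Thus one tour replaces the product of the diameter and the number of states, which can be larger by a factor of order $K$. The strategy does not know $T$ and solves only convex programs of polynomial size. We also prove a lower bound for each individual chain with sufficiently many states in which every state has an action that can be used with stationary frequency bounded below. If a fixed fraction of the state-action pairs have this property, the two bounds agree up to logarithmic factors at all horizons.

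## I. INTRODUCTION

A controlled Markov chain with known transitions and mean losses can be optimized by dynamic programming [4]. When the mean losses are unknown, the controller must estimate them, and it can observe the loss in a state only after bringing the system there. In a controlled queue, for example, the cost of a long backlog is seen only when the backlog has built up. The price of adaptation therefore has a statistical part and a part due to travel.

Nazin and Miller [1], continuing [2], [3], studied this problem for weakly regular chains. Their mirror descent algorithm has asymptotic excess loss $O(T^{-1/3})\sigma(N\ln(KN))^{1/3}$. Faster rates follow from optimistic methods. For known transitions and $\sigma=1$, the argument of Jaksch, Ortner and Auer [5] bounds the total excess by a quantity of order $\sqrt{KNT\ln T}+DKN\ln T$, where $D$ is the diameter. The second term arises because each change of policy is charged $D$. For deterministic motion on a graph, [11] has the corresponding term $DK\ln T$. The recent bounds for unknown transitions in [6] likewise contain the product of $KN$ and the span of the optimal bias.

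Logarithmic bounds that depend on the unknown means are given in [9], [10]. Arbitrary loss sequences are treated in [8] under uniform mixing, and a leading term free of logarithms is obtained in [7] for episodic problems. For bandits with deterministic switching costs, Simchi-Levi and Xu [12] relate exploration to shortest Hamiltonian paths.

Our aim is to pay for travel by the tour rather than by the trip, in an arbitrary weakly regular chain. The obstacle is that collecting observations moves the system to a random place, so a planned tour cannot simply be resumed. We overcome it by keeping the state uniformly distributed and inserting random transfers of geometrically increasing lengths.

The assumptions are those of [1]. The main result bounds the total excess by
$$O(1)\,\sigma\big(\Gamma\sqrt T+H\ln^2K\,\sqrt{\ln(KN)}\,\ln T\big),$$
where $\Gamma\le\sqrt{KN}$ and the tour time satisfies $D\le H\le KD$. Under an additional controllability assumption, this bound is optimal up to logarithms for the given chain, and not only for the worst chain of a class.

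Section II states the problem, Section III the bounds, and Section IV the strategy. The proofs are collected in the Appendix.

## II. STATEMENT OF PROBLEM

The model is that of [1]. We write $y_+=\max\{y,0\}$, and $O(1)$ denotes absolute constants.

### A. Preliminary assumptions

The state set is $Z=\{1,\dots,K\}$ and the action set is $U=\{1,\dots,N\}$, with $K,N\ge2$. A *pair* is an element $x=(i,\ell)\in Z\times U$. At time $t=1,2,\dots$ the controller observes the state $z_t$ and applies an action $u_t$. Put $x_t=(z_t,u_t)$. Let $\mathcal F_t$ be generated by all observations and random draws up to and including the choice of $u_t$. The transition probabilities
$$\mathbb P\{z_{t+1}=j\mid\mathcal F_t\}=\pi_{x_tj}\tag{1}$$
are known. The controller observes the loss $\xi_t(x_t)$, and its time-mean loss is
$$\Phi_T=\frac1T\sum_{t=1}^T\xi_t(x_t).\tag{2}$$

**A1.** The array $(\xi_t(x))_x$ is independent of $\mathcal F_t$. For each $x$, the variables $\xi_t(x)$ are i.i.d. in $t$.

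**A2.** The losses are nonnegative, with unknown means $a_x=\mathbb E\xi_t(x)$.

**A3.** The losses are a.s. at most a known constant $\sigma>0$.

### B. Control strategies

A strategy chooses $u_t$, possibly at random, from the observed history. The stationary distributions of $x_t$ under stationary randomized strategies form the polytope
$$C=\Big\{c\ge0:\ \sum_xc_x=1,\quad\sum_\ell c_{j\ell}=\sum_xc_x\pi_{xj}\ \ (j\in Z)\Big\}.\tag{3}$$
The mean loss corresponding to $c$ is $\langle a,c\rangle$.

### C. Weak regularity assumption

**A4.** The chain is regular under every stationary strategy that gives positive probability to all actions in all states.

By A4, the set $C$ contains strictly positive points, and these are dense in it. Hence the optimal mean loss of [1] equals
$$A_{\min}=\min_{c\in C}\langle a,c\rangle.\tag{4}$$

We use three characteristics of the chain. None depends on the losses.

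- The *diameter* $D$ is the maximum over $i\ne j$ of the least mean time needed to reach $j$ from $i$.
- The *tour time* $H$ is the maximum over $i$ of the least mean time needed, starting from $i$, to visit all states and return to $i$. All strategies are allowed here.
- The statistical coefficient is
$$\Gamma=\max_{c\in C}\sum_x\sqrt{c_x}.\tag{5}$$

They are finite, and
$$\max\{K,D\}\le H\le KD,\qquad\sqrt N\le\Gamma\le\sqrt{KN}.\tag{6}$$
To see that $H\le KD$, visit the states in a fixed order. To see that $\Gamma\ge\sqrt N$, choose the actions uniformly.

*Remark 1:* Our proofs use only the irreducibility in A4. The optimal strategy may be periodic or mix arbitrarily slowly. □

## III. MAIN RESULTS

**Theorem 1:** Let A1–A4 hold, and put $M=\min\{H\ln^2K,\ KD\}$. For every initial state and every $T\ge1$, the strategy of Section IV satisfies
$$\mathbb E\Phi_T-A_{\min}\le O(1)\,\sigma\left(\frac{\Gamma}{\sqrt T}+\frac{M\sqrt{\ln(KN)}\,\ln T}{T}\right).\tag{7}$$
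In particular,
$$\limsup_{T\to\infty}\sqrt T\,(\mathbb E\Phi_T-A_{\min})\le O(1)\,\sigma\Gamma.\tag{8}$$

*Remark 2:* Suppose that $\sum_\ell c_{i\ell}\le\bar p_i$ for all $c\in C$ and $i\in Z$. Then $\Gamma\le\sqrt N\sum_i\sqrt{\bar p_i}$. If the $\bar p_i$ decay geometrically, uniformly in $K$, the bound (8) does not depend on $K$. □

For the lower bound, fix the chain and define its minimax excess
$$\mathcal E_T=\inf\,\sup\,(\mathbb E\Phi_T-A_{\min}).$$
The infimum is over all strategies, which may depend on $T$ and on the chain. The supremum is over initial states and loss distributions satisfying A1–A3.

For $\kappa\in(0,1]$, call a pair $x$ *$\kappa$-sustainable* if $\max_{c\in C}c_x\ge\kappa$. Let $\nu$ be the number of such pairs.

**A5.** Every state belongs to a $\kappa$-sustainable pair, and $\nu\ge2/\kappa$.

For instance, A5 holds with $\kappa=1$ whenever each state has an action that keeps the system there. The other transitions may be arbitrary.

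**Theorem 2:** For every chain satisfying A4–A5 and every $T\ge1$,
$$\mathcal E_T\ge c(\kappa)\,\sigma\min\left\{1,\ \sqrt{\frac\nu T}+\frac{H}{T\ln K}\right\},\tag{9}$$
where $c(\kappa)>0$ depends only on $\kappa$.

The two theorems and the trivial bound $\mathcal E_T\le\sigma$ give the following.

**Corollary 1:** Let A4–A5 hold, and put
$$B_T=\min\Big\{1,\sqrt{KN/T}+H/T\Big\},\qquad L_T=\ln^2K\,\sqrt{\ln(KN)}\,\ln T.$$
Then, for all $T\ge1$,
$$c'\sigma B_T/\ln K\ \le\ \mathcal E_T\ \le\ O(1)\,\sigma(1+L_T)B_T,$$
where $c'>0$ depends only on $\kappa$ and on the ratio $KN/\nu\le N$. If $T\ge KN$ and $\sqrt{KNT}\ge HL_T$, then $\mathcal E_T$ equals $\sigma\sqrt{KN/T}$ up to factors depending only on the same two quantities.

*Example:* Consider a queue with $K$ levels, where $KN\ge8$. Each action changes the level by at most one, and does so with probability at most $p\in(0,1]$. One action moves up and down with probabilities $2p/3$ and $p/3$. Another has these probabilities interchanged. Moves out of range are suppressed.

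A given neighboring level can be reached in mean time at most $3/p$. Hence
$$(K-1)/p\le D\le H\le6K/p.$$
If we apply action $\ell$ at level $i$ and steer toward $i$ elsewhere, the mean return time to $i$ is at most $4$. So all pairs are $1/4$-sustainable. By Corollary 1, the minimax total excess is $\sigma\min\{T,\sqrt{KNT}+K/p\}$ up to logarithms. In contrast, $KD$ is of order $K^2/p$. □

*Remark 3:* Some assumption like A5 is necessary in Theorem 2. If all pairs have the same positive transition distribution, the problem splits into $K$ bandit problems, and $\mathcal E_T\le O(1)\sigma\sqrt{KN/T}$. Yet one rare state makes $H$ arbitrarily large. Theorem 1 does not use A5. □

## IV. DEFINITION OF THE RANDOMIZED STRATEGY

Divide the losses by $\sigma$, so that $\sigma=1$ from now on. The strategy works in batches. In each batch it chooses a vector $f$ of desired numbers of uses of the pairs, and carries it out by a procedure called a sweep. We construct the sweep first.

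Let $\alpha,\beta$ be distributions on $Z$, and let $\varphi\ge0$ satisfy
$$v_j:=\beta_j+\sum_\ell\varphi_{j\ell}=\alpha_j+\sum_x\varphi_x\pi_{xj},\qquad j\in Z.\tag{10}$$
The *rule* $(\varphi,\beta)$ acts as follows. In state $j$ it stops with probability $\beta_j/v_j$, and with probability $\varphi_{j\ell}/v_j$ it applies action $\ell$ and continues. Stopping takes no time. The next fact is standard for occupation measures, cf. [17].

**Proposition 1:** Started from $\alpha$, the rule $(\varphi,\beta)$ stops a.s., and its final state has distribution $\beta$. The mean number of uses of $(j,\ell)$ is at most $\varphi_{j\ell}$, with equality if $\beta_j>0$.

For an integer $1\le W\le K$, consider the following linear program in nonnegative variables $(\varphi^i,\beta^i)_{i\in Z}$. Minimize $K^{-1}\sum_{i,x}\varphi^i_x$, subject to (10) for each $i$ with $\alpha$ the point mass at $i$, and to
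$$\sum_i\beta^i_j=1,\qquad\beta^i_j\le2/W\qquad(i,j\in Z).\tag{11}$$
Summing (10) over $j$ shows that each $\beta^i$ is a distribution.

**Proposition 2:** This program is feasible, and its value is at most $\min\{WH/K,\ D\}$.

Fix an optimal solution for each $W$ used below. Given $f=bc$ with $b>0$ and $c\in C$, define two elementary operations.

- A *$W$-transfer* from state $i$ executes the rule $(\varphi^i,\beta^i)$.
- A *walk* executes the rule $(f/K,\beta)$ with $\beta$ uniform. By (3), equation (10) then holds with $\alpha$ uniform.

Put $J=\lceil\log_2K\rceil$ and $W_k=\min\{K,J2^k\}$. A *block of order* $0$ is a walk. A block of order $k+1$ consists of a block of order $k$, a $W_k$-transfer, and another block of order $k$. A *sweep* draws a uniform state, reaches it in least mean time, and then executes a block of order $J$.

**Proposition 3:** From any starting state, a sweep has the following properties.

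(a) The initial and final states of every walk and every transfer are uniformly distributed. The walks use each pair $x$ at most $2f_x$ times on average. The transfers have mean total duration at most $\min\{J^2H,2KD\}$.

(b) Let $F$ be a set of pairs, and let $V_F$ be the number of steps of the sweep with $x_t\in F$. For every real $q\ge1$,
$$\mathbb E\min\{V_F,q\}\ge\tfrac18\min\Big\{\sum_{x\in F}f_x,\ q\Big\}.\tag{12}$$

We now turn to the choice of $f$. Let $\lambda\in C$ attain the maximum in (5). It is strictly positive, because $C$ has a positive point and the square root has infinite slope at zero. The first-order optimality condition gives
$$\sum_xc_x/\sqrt{\lambda_x}\le\Gamma\qquad(c\in C).\tag{13}$$

If a pair has been used $n$ times, its *rank* is the largest $m\in\{1,2,4,\dots\}$ with $m\le n+1$. Let $\hat a_x(m)$ be the mean of the first $m-1$ losses observed at $x$, with $\hat a_x(1)=1/2$. The tuning parameters are
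$$\Lambda=\sqrt{\ln(KN)},\quad\gamma=\frac1{128(\Lambda+2)},\quad b_s=(1+\gamma)^{s-1},\quad\tau_s=\frac{b_s}\gamma,\tag{14}$$
$$\omega_{s,x}(m)=m^{-1/2}+(\tau_s\lambda_x)^{1/4}m^{-3/4}.\tag{15}$$
The algorithm is as follows.

1) Compute $\lambda$, the fastest strategies for reaching each state, and the $W_k$-transfers for $0\le k<J$.

2) For each batch $s=1,2,\dots$:

   a) for each pair $x$, with current rank $m=m_{s,x}$, form the convex function
   $$\psi_{s,x}(y)=\big(\hat a_x(m)-2\omega_{s,x}(m)\big)\min\{y,m\}+\big(\hat a_x(m)+\Lambda\omega_{s,x}(m)\big)(y-m)_+;$$

   b) choose
   $$f_s\in\arg\min_{f\in b_sC}\ \sum_x\psi_{s,x}(f_x);\tag{16}$$

   c) execute complete sweeps with $f=f_s$ until the batch has lasted at least $b_s$ steps.

*Remark 4:* The algorithm uses neither $T$ nor $H$. This matters because computing $H$ includes the Hamiltonian cycle problem. Step 1 requires one concave maximization and $O(K)$ linear programs of size polynomial in $K$ and $N$. Each batch requires the linear program (16). □

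*Remark 5:* In (16), a pair is priced optimistically for its first $m$ uses and pessimistically beyond them. Widths that shrink with the sample size faster than $m^{-1/2}$ follow the idea of MOSS [13]. Failures of optimism are weighted by the optimal occupation measure, as in [7]. Geometric batches are familiar from [14], and killed walks from Wilson's algorithm [16]. □

## V. CONCLUSIONS

Under the assumptions of [1], the excess loss has a leading term of order $\sigma\Gamma/\sqrt T$, which contains no logarithm, diameter or mixing time. Travel adds only the cost of polylogarithmically many optimal tours. For each chain satisfying A5, with $\kappa$ fixed and $KN/\nu$ bounded, this determines the minimax excess at all horizons up to logarithms. We do not determine the exact logarithmic factors, or the minimax excess of individual chains outside this class.

## APPENDIX

We recall the optimality equation [4, Ch. 9]. If every state can be reached from every other, there are a number $A$ and a function $h$ on $Z$ such that the quantities
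$$\Delta_x=a_x-A+\sum_j\pi_{xj}h(j)-h(i),\qquad x=(i,\ell),$$
satisfy $\min_\ell\Delta_{i\ell}=0$ for all $i$.

By (3), $\langle\Delta,c\rangle=\langle a,c\rangle-A\ge0$ on $C$. Equality holds for a stationary distribution of a strategy that uses only pairs with $\Delta_x=0$. Hence $A=A_{\min}$. For integrable stopping times $\theta\le\theta'$, optional stopping gives
$$\mathbb E\sum_{\theta\le t<\theta'}(a_{x_t}-A_{\min})=\mathbb E\sum_{\theta\le t<\theta'}\Delta_{x_t}+\mathbb Eh(z_\theta)-\mathbb Eh(z_{\theta'}).\tag{17}$$
Applying (17) to a fastest passage between two states shows that $\max h-\min h\le D$.

### A. Proof of Proposition 1

By (10), states with $v_j=0$ are never reached. On the other states put $Q_{ij}=\sum_\ell\varphi_{i\ell}\pi_{(i,\ell)j}/v_i$. Then (10) reads $v=\alpha+vQ$.

The vector of mean numbers of decisions made in each state is $v'=\sum_{n\ge0}\alpha Q^n$. Iterating $v=\alpha+vQ$ gives $v'\le v$, so the rule stops a.s.

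It stops at $j$ with probability $v'_j\beta_j/v_j\le\beta_j$. Both sides sum to one, so they are equal. In particular, $v'_j=v_j$ whenever $\beta_j>0$. The mean number of uses of $(j,\ell)$ is $v'_j\varphi_{j\ell}/v_j$, which gives the last claim. ■

### B. Proof of Proposition 2

If a strategy is followed between two integrable stopping times, then its initial distribution, final distribution and mean numbers of uses satisfy (10). Traveling from $i$ to a uniformly drawn state therefore gives a feasible solution, with $\beta^i_j=1/K$ and value at most $D$.

For the other bound, execute two consecutive independent copies of an optimal tour from state $1$. List the states of the first tour in order of first visit as $y_0,\dots,y_{K-1}$. List those of the second in the same way as $y_K,\dots,y_{2K-1}$. Thus $y_0=y_K=1$. Let $\theta_n$ be the time of the visit that defines $y_n$.

The distribution of $y_n$ and the mean of $\theta_{n+1}-\theta_n$ are $K$-periodic in $n$. These means sum to at most $H$ over a period.

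Draw $k$ uniformly from $\{1,\dots,W\}$ in advance. For a state $i$, let $n(i)<K$ be the index with $y_{n(i)}=i$. Define $(\varphi^i,\beta^i)$ from the part of the trajectory between the stopping times $\theta_{n(i)}$ and $\theta_{n(i)+k}$.

Each state occurs twice in the whole list, so $\beta^i_j\le2/W$. Since $i\mapsto n(i)$ is a bijection onto $\{0,\dots,K-1\}$, periodicity gives
$$\sum_i\beta^i_j=\frac1W\sum_{k=1}^W\sum_{n=0}^{K-1}\mathbb P\{y_{n+k}=j\}=1,$$
$$\sum_{i,x}\varphi^i_x=\frac1W\sum_{k=1}^W\sum_{n=0}^{K-1}\mathbb E(\theta_{n+k}-\theta_n)\le\frac1W\sum_{k=1}^WkH\le WH.$$
So this solution is feasible and has value at most $WH/K$. ■

### C. Proof of Proposition 3

(a) Walks and transfers preserve the uniform distribution, by Proposition 1 and (11). There are $2^J<2K$ walks, and each uses $x$ exactly $f_x/K$ times on average.

For each $k<J$, the construction inserts $2^{J-1-k}$ transfers between blocks of order $k$. By Proposition 2, the mean total duration of all transfers is at most
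$$\sum_{k<J}2^{J-1-k}\min\{J2^kH/K,\ D\}\le\min\{J^2H,\ 2KD\}.$$

(b) Put $r=\sum_{x\in F}f_x/q$. We may assume $r>0$. Mark each step of a walk that uses a pair in $F$, independently with probability $1/q$. Let $p_k(i)$ be the probability that a block of order $k$ started at $i$ contains a mark, and put $p_k=K^{-1}\sum_ip_k(i)$. Then $p_J\le\mathbb E\min\{1,V_F/q\}$, so it suffices to bound $p_J$ from below.

A walk with uniform start contains $r/K$ marks on average. From any fixed state it therefore contains at most $r$ marks on average. After its first mark, a walk continues as a fresh walk. Hence $r/K\le p_0(1+r)$, that is,
$$1/p_0\le K(1+1/r).\tag{18}$$

Now take a block of order $k+1$ with uniform start. Each of its two sub-blocks contains a mark with probability $p_k$. Condition on the whole first sub-block, and let $i$ be its final state. By (11), the second sub-block contains a mark with conditional probability
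$$\sum_j\beta^i_jp_k(j)\le w:=2Kp_k/W_k.$$
By inclusion and exclusion,
$$p_{k+1}\ge p_k\max\{1,2-w\}\ge\frac{2p_k}{1+w}.$$
The last inequality is clear for $w\ge1$. For $w\le1$ it follows from $(2-w)(1+w)\ge2$. Equivalently,
$$\frac{2^{k+1}}{p_{k+1}}\le\frac{2^k}{p_k}+2K\,\frac{2^k}{W_k}.\tag{19}$$

We have $\sum_{k<J}2^k/W_k\le\sum_{k<J}(1/J+2^k/K)\le3$. Summing (19) and using (18) gives $2^J/p_J\le K(7+1/r)$. Since $2^J\ge K$,
$$p_J\ge\frac1{7+1/r}\ge\frac18\min\{r,1\}.$$
This proves (12). ■

### D. Proof of Theorem 1

The excess is at most $1$, so (7) is trivial for $T\le\Lambda$. Assume $T>\Lambda$; in particular, $T\ge2$. Let $S$ be the least index with $b_1+\dots+b_S\ge T$. The first $T$ steps lie in the first $S$ batches. Since $b_1+\dots+b_{S-1}=\tau_S-1/\gamma$, formulas (14) give
$$\tau_S\le O(1)T,\quad S\le O(1)\Lambda\ln T,\quad\sum_{s\le S}b_s\le2\tau_S,\quad\sum_{s\le S}\frac{b_s}{\sqrt{\tau_s}}\le O(1)\sqrt{\tau_S}.\tag{20}$$

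*Step 1: Reduction to the planned losses.* Put $R_s=\langle a,f_s\rangle-b_sA_{\min}=\langle\Delta,f_s\rangle$. Consider one sweep of batch $s$, conditionally on the history before it. The mean sum of $\Delta_{x_t}$ over the sweep has three parts.

- The initial passage contributes at most $2D$, by (17).
- The walks contribute at most $2R_s$, by Proposition 3(a).
- The transfers contribute at most their mean duration, which is $O(1)M$. Indeed, both endpoints of a transfer are uniform, so the terms with $h$ in (17) cancel.

Apply (12) with $F$ the set of all pairs and $q=b_s$. The duration of each sweep, truncated at $b_s$, has conditional mean at least $b_s/8$. These truncated durations sum to at most $2b_s$ over the batch. By Wald's argument, the batch contains at most $16$ sweeps on average, conditionally on the preceding batches. Since $\Delta\ge0$ and $D\le O(1)M$, identity (17) yields
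$$T(\mathbb E\Phi_T-A_{\min})\le32\sum_{s\le S}\mathbb ER_s+O(1)MS.\tag{21}$$

*Step 2: Decomposition of $R_s$.* Let $c^*$ attain the minimum in (4), and put $e_x(m)=\hat a_x(m)-a_x$. In this step, write $f_x,m_x,e_x,\omega_x,\psi_x$ for the values in batch $s$.

By the optimality condition for (16), there are subgradients $g_x\in\partial\psi_x(f_x)$ with $\langle g,f\rangle\le b_s\langle g,c^*\rangle$. Convexity and $\psi_x(0)=0$ give $\psi_x(f_x)\le g_xf_x$. Therefore
$$R_s\le\sum_x\big(a_xf_x-\psi_x(f_x)\big)+b_s\sum_xc^*_x(g_x-a_x).$$
By the definition of $\psi_x$,
$$a_xf_x-\psi_x(f_x)=(2\omega_x-e_x)\min\{f_x,m_x\}-(e_x+\Lambda\omega_x)(f_x-m_x)_+,$$
$$g_x-a_x\le e_x-2\omega_x+(\Lambda+2)\,\omega_x\mathbf 1\{f_x\ge m_x\}.$$
Thus $R_s\le R_s^{(1)}+R_s^{(2)}+R_s^{(3)}$, where
$$R_s^{(1)}=\sum_xf_x(|e_x|-\Lambda\omega_x)_++b_s\sum_xc^*_x(|e_x|-\omega_x)_+,$$
$$R_s^{(2)}=\sum_x(2\omega_x+|e_x|)\min\{f_x,m_x\},$$
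$$R_s^{(3)}=b_s\sum_xc^*_x\,\omega_x\big((\Lambda+2)\mathbf 1\{f_x\ge m_x\}-1\big).$$

*Step 3: The terms $R_s^{(1)}$.* By A1, the successive losses observed at a pair are i.i.d. If there are only finitely many, extend the sequence by independent draws. Hoeffding's inequality gives $\mathbb P\{|e_x(m)|>y\}\le2\exp(-my^2)$ for $m\ge2$. This also holds for $m=1$, since $|e_x(1)|\le1/2$. Integrating,
$$\mathbb E(|e_x(m)|-y)_+\le2m^{-1/2}\exp(-my^2),\qquad y\ge0.\tag{22}$$

All sums over $m$ below run over powers of two. For $\eta\ge1$ put
$$Y_{s,x}(\eta)=\sqrt{\tau_s\lambda_x}\,\sum_m\big(|e_x(m)|-\eta\,\omega_{s,x}(m)\big)_+.$$
With $w_m=\sqrt{\tau_s\lambda_x/m}$ we have $m\,\omega_{s,x}(m)^2\ge1+w_m$. The numbers $w_m$ form a geometric sequence with ratio $2^{-1/2}$, so (22) gives
$$\mathbb EY_{s,x}(\eta)\le2\exp(-\eta^2)\sum_mw_m\exp(-w_m)\le O(1)\exp(-\eta^2).$$

By (13), $f_{s,x}/\sqrt{\lambda_x}\le b_s\Gamma$ for every $x$. Hence
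$$R_s^{(1)}\le\frac{b_s}{\sqrt{\tau_s}}\Big(\Gamma\sum_xY_{s,x}(\Lambda)+\sum_x\frac{c^*_x}{\sqrt{\lambda_x}}Y_{s,x}(1)\Big).$$
Since $KN\exp(-\Lambda^2)=1$, relations (13) and (20) give
$$\sum_{s\le S}\mathbb ER_s^{(1)}\le O(1)\Gamma\sqrt T.\tag{23}$$

*Step 4: The terms $R_s^{(2)}$.* Let $V_{s,x}$ be the number of uses of $x$ in batch $s$. Let $\mathbb E_s$ denote expectation given the history before that batch. Applying (12) to its first sweep,
$$\min\{f_{s,x},m_{s,x}\}\le8\,\mathbb E_s\min\{V_{s,x},m_{s,x}\}.\tag{24}$$
Among the batches that begin with $x$ at rank $m$, all but the last together use $x$ fewer than $m$ times. Therefore
$$\sum_{s\le S:\ m_{s,x}=m}\min\{V_{s,x},m\}\le2m.\tag{25}$$

Put $\mu_x=\tau_S\lambda_x$ and
$$G_x(m)=\big(2\omega_{S,x}(m)+|e_x(m)|-5\mu_x^{-1/2}\big)_+.$$
Since $\omega_{s,x}\le\omega_{S,x}$, inequality (13) gives
$$R_s^{(2)}\le\frac{5b_s\Gamma}{\sqrt{\tau_S}}+\sum_xG_x(m_{s,x})\min\{f_{s,x},m_{s,x}\}.$$
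The value $G_x(m_{s,x})$ is determined before batch $s$. By (20), (24) and (25),
$$\sum_{s\le S}\mathbb ER_s^{(2)}\le10\Gamma\sqrt{\tau_S}+16\sum_x\sum_mm\,\mathbb EG_x(m).$$

We bound the inner sum using (22).

- For $m\le\mu_x$, we have $m\,\mathbb EG_x(m)\le6(\mu_xm)^{1/4}$.
- For $m>\mu_x$, we have $2\omega_{S,x}(m)\le4\mu_x^{-1/2}$, and so $m\,\mathbb EG_x(m)\le2\sqrt m\exp(-m/\mu_x)$.

Each range contributes $O(1)\sqrt{\mu_x}$. Since $\sum_x\sqrt{\mu_x}=\Gamma\sqrt{\tau_S}$,
$$\sum_{s\le S}\mathbb ER_s^{(2)}\le O(1)\Gamma\sqrt T.\tag{26}$$

*Step 5: The terms $R_s^{(3)}$.* Fix $x$. Write $m_s=m_{s,x}$ and $d_s(m)=b_s\omega_{s,x}(m)$. As a function of $s$, $d_s(m)$ is a sum of two increasing geometric sequences, with ratios $1+\gamma$ and $(1+\gamma)^{5/4}$. Hence $d_s(m)-d_{s-1}(m)\le2\gamma d_s(m)$. Also $d_s(2m)\le d_s(m)/\sqrt2$. It follows that
$$d_s(m)\le d_1(m)+2\gamma\sum_{s'\le s}d_{s'}(m),\qquad\sum_{m'\ge m}d_s(m')\le4d_s(m).\tag{27}$$

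For each rank $m$ occurring among $m_1,\dots,m_S$, let $s(m)$ be the last such index. By (24), (25) and monotonicity in $s$,
$$\mathbb E\sum_{s\le S}d_s(m_s)\mathbf 1\{f_{s,x}\ge m_s\}\le16\,\mathbb E\sum_{m\text{ occurring}}d_{s(m)}(m).$$
Ranks do not decrease, so $s\le s(m)$ implies $m_s\le m$. Thus (27) gives
$$\sum_{m\text{ occurring}}d_{s(m)}(m)\le4d_1(1)+8\gamma\sum_{s\le S}d_s(m_s).$$

Multiply by $16(\Lambda+2)$. Since $128(\Lambda+2)\gamma=1$, the last sum is canceled by the negative part of $\sum_sR_s^{(3)}$. Averaging over $x$ with weights $c^*_x$ and using $d_1(1)\le1+\gamma^{-1/4}$, we obtain
$$\sum_{s\le S}\mathbb ER_s^{(3)}\le64(\Lambda+2)(1+\gamma^{-1/4})\le O(1)\ln(KN)\le O(1)(M+\Gamma).\tag{28}$$
The last inequality follows from (6).

Substituting (20), (23), (26) and (28) into (21) proves (7), and (8) follows. ■

### E. Proof of Theorem 2

Fix a strategy. Let $R$ be the supremum of $T(\mathbb E\Phi_T-A_{\min})$ over initial states and loss distributions.

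*Step 1: The statistical term.* We use the change of measure of [15]. Fix the initial state. Let all losses be Bernoulli with mean $1/2$, independent of the transitions. Some $\kappa$-sustainable pair $x$ is then used at most $T/\nu\le\kappa T/2$ times on average.

Lower the mean of this pair by
$$\delta=\min\Big\{\frac14,\ \frac\kappa8\sqrt{\frac\nu T}\Big\}.$$
By the chain rule, the Kullback–Leibler divergence of the old law of the observations from the new one is at most $4\delta^2T/\nu$. By Pinsker's inequality, their total variation distance is at most $\kappa/4$. Under the new law, $x$ is therefore used at most $3\kappa T/4$ times on average, while $A_{\min}\le1/2-\kappa\delta$. Hence
$$R\ge\frac{\kappa\delta T}4\ge\frac{\kappa^2}{32}\min\{T,\sqrt{\nu T}\}.\tag{29}$$

*Step 2: A state that is found late.* Put
$$T_0=\min\Big\{T,\Big\lfloor\frac{\kappa H}{10\ln K}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac{\kappa^2T_0}{16}\Big\rfloor.$$
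We shall show that $R\ge\kappa n/2$. We may assume $n\ge1$.

Run the strategy with all losses equal to $1$. We claim that, for some initial state $z$ and some state $i$, the probability of seeing $i$ among $z_1,\dots,z_{T_0}$ is less than $\kappa/2$.

Suppose otherwise, and restart the strategy every $T_0$ steps. After $k$ runs, some state remains unvisited with probability at most $K\exp(-\kappa k/2)$. The mean number of runs needed to visit all states is thus at most $1+(2/\kappa)(1+\ln K)$. Returning to the initial state takes at most $2/\kappa$ further runs on average. Consequently
$$H\le T_0(5+2\ln K)/\kappa<10T_0\ln K/\kappa,$$
which contradicts the definition of $T_0$.

Now let the loss be $0$ in state $i$ and $1$ elsewhere. By A5, $A_{\min}\le1-\kappa$. Write
$$\rho(k)=\mathbb E\sum_{t\le k}(a_{x_t}-A_{\min}).$$
The observations are unchanged until $i$ is reached. From the initial state $z$ we therefore have $\rho(T_0)\ge\kappa T_0/2$.

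*Step 3: Passing from $T_0$ to $T$.* For these losses, $h$ attains its minimum at $i$. Indeed, at a minimizer $j\ne i$ we would have $\Delta_{j\ell}\ge1-A_{\min}>0$ for all $\ell$. Normalize $h(i)=0$ and put $\bar h=\max h$.

By (17), $R\ge\rho(T_0)-\bar h$. If $\bar h\le\kappa T_0/4$, this gives $R\ge\kappa T_0/4\ge\kappa n/2$.

Suppose that $\bar h>\kappa T_0/4$, and start instead from a maximizer of $h$. Then (17) gives
$$\rho(t-1)\ge\bar h-\mathbb Eh(z_t)\ge\bar h\,\mathbb P\{z_t=i\}\ge0.$$
Each increment of $\rho$ is at least $-1$, so $\rho(t-1)\le R+n$ for $T-n<t\le T$. Therefore
$$R\ge\rho(T)-\rho(T-n)\ge\sum_{T-n<t\le T}\big(\kappa-\mathbb P\{z_t=i\}\big)\ge n\Big(\kappa-\frac{R+n}{\bar h}\Big).$$
If $R\le n$, then $(R+n)/\bar h\le8n/(\kappa T_0)\le\kappa/2$, so $R\ge\kappa n/2$. If $R>n$, this bound is immediate.

In all cases $R\ge\kappa n/2$. By (29) we also have $R\ge\kappa^2/32$, which absorbs the rounding in $T_0$ and $n$. Thus $R$ is at least $\min\{T,H/\ln K\}$ times a positive constant depending only on $\kappa$. Averaging this bound with (29) proves (9). ■
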